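# How many focal sets does conservative inference in credal networks need? The case of chains and polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief inference bounds the marginals of a credal network by passing mass functions through linear maps. We determine how large these messages must be for the bounds to be accurate. Ordinary focal sets can lose all information on chains with three states. If focal sets are allowed to be fuzzy, then $(\log k)^{O(n^2)}$ of them, fixed in advance, give conservative bounds of any prescribed accuracy on every credal chain with $k$ nodes and $n$ states. For $n\ge3$ this is optimal among all linear methods, up to the constant in the exponent. On polytrees the required dimension is $k^{\Theta(1)}$ for binary variables and $2^{k^{\Theta(1)}}$ for three or more states.

## 1 Introduction

A credal network (CN) is a Bayesian network whose local distributions are only known to lie in given sets. Computing tight bounds on its marginals is NP-hard even on polytrees [5]. One therefore looks for approximations that are *conservative*, meaning that their intervals contain the exact ones.

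Sangalli, Krak and de Campos [13], building on Shenoy [14], proposed to obtain such approximations from Dempster-Shafer (D-S) theory. They proved conservativeness for their methods on chains, and found experimentally that the intervals are often too wide. Binary variables and their ad-hoc mass functions were the promising exceptions, and they asked whether these carry over to more complex graphs.

The appeal of belief inference is that it replaces optimization by linear algebra. Each local model is translated, on its own, into a linear map on mass functions, and these maps are composed. We ask whether any method of this kind can be both conservative and accurate, and how many focal sets it needs.

Fix the number $n$ of states and an additive error $\varepsilon\in(0,1)$. For large $k$, we prove that the least dimension of the messages for networks with $k$ nodes is as follows (Proposition 1 and Theorems 1–3).

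| | $n=2$ | $n\ge3$ |
|---|---|---|
| chains | at most $4$ | between $(\log k)^{n^2/250}$ and $(\log k)^{16n^2}$ |
| polytrees | between $k^{1/9}$ and $O(k^2)$ | between $2^{k^{1/20}}$ and $2^{O(k^{n-1})}$ |

The main result is the upper bound for chains. It holds for arbitrary credal sets, with no homogeneity, positivity or mixing assumption. The lower bounds hold for every $\varepsilon<1$. They answer the question of [13] negatively in the worst case: already on binary polytrees, no translation of the local models into belief functions has a nontrivial error guarantee. The obstacle is linearity, since binary polytrees admit efficient exact inference [7], and bounded treewidth and cardinality admit a fully polynomial approximation scheme [10].

Several ingredients come from earlier work. Fuzzy focal sets go back to Zadeh [20], and our propagation rule extends Smets' generalized Bayesian theorem [16]. That interpolation on a grid gives one-sided bounds is familiar from Lovejoy [9]. Adding up the errors of such a scheme step by step calls for a grid of size polynomial in $k$. Our contribution is a rounding whose errors do not add up, even though the maximization in the chain can react to them. Its analysis uses exponential perturbations in the manner of Kalai and Vempala [8], and a bound for branching programs [17, 18]. The lower bounds use classical probability amplification [2, 3, 19] and the approximate rank of set disjointness [12, 15].

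## 2 Preliminaries

All variables take values in a set $E$ with $|E|=n\ge2$. Logarithms are in base 2. We write $C_n$ and $C_\varepsilon$ for constants that depend only on their index and may change from line to line.

### 2.1 Credal chains and polytrees

The *local model* of a node assigns a nonempty closed convex set of distributions on $E$ to each configuration of its parents. Under complete independence, the CN is the set of Bayesian networks obtained by selecting one distribution from each of these sets. For a query node $X$ and $B\subseteq E$, let $\overline{\mathbb P}(B)$ be the largest probability of $X\in B$ among these networks. Lower probabilities follow by taking complements.

Only $X$ and its ancestors affect $\overline{\mathbb P}(B)$. By a *polytree* we therefore mean a tree with all arcs directed towards $X$, and we allow at most three parents per node.

In a chain $X_1\to\dots\to X_k$, let $\mathcal M_t(x)$ be the credal set of $X_t$ given $X_{t-1}=x$. Here $X_0=x_0$ is a dummy variable. Put
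$$T_tf(x):=\max_{p\in\mathcal M_t(x)}\sum_y p(y)f(y).$$
These operators are monotone and convex, and they commute with adding constants. Backward recursion gives $\overline{\mathbb P}(B)=T_1\cdots T_k\mathbf 1_B(x_0)$; see [6].

### 2.2 Mass functions and belief inference

A mass function is the law of a random nonempty subset of $E$, whose possible values are its *focal sets*. The plausibility of $B$ is the probability that this subset meets $B$.

Suppose that each $\mathcal M_t(x)$ is the credal set of a mass function. Conditional embedding followed by Dempster's rule then has the following description [13, 14]. Draw a focal set $\Gamma_t(x)$ independently for each $t$ and $x$. The plausibility $Pl(B)$ of $X_k\in B$ is the probability that some path with $x_t\in\Gamma_t(x_{t-1})$ for all $t$ ends in $B$.

### 2.3 Linear methods

Fix a polytree and an event $B$. A *linear method of dimension $D$* assigns, to each node with $d$ parents and each possible local model at that node, a $d$-linear map $(\mathbb R^D)^d\to\mathbb R^D$. For $d=0$ this is a vector. The *message* of a node is its map applied to the messages of its parents. The output is a fixed linear functional of the message of $X$. The method is *$\varepsilon$-accurate* if, for all choices of local models,
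$$\overline{\mathbb P}(B)\le\text{output}\le\overline{\mathbb P}(B)+\varepsilon .$$

The assignment is arbitrary. It may use negative numbers, and it may depend on the graph, the node, $B$ and $\varepsilon$. D-S propagation with any conditional embedding is a linear method of dimension $2^n-1$, because there is no conflict to normalize.

Let $D_{\rm ch}(n,k,\varepsilon)$ be the least $D$ such that every chain with at most $k$ nodes has, for every $B$, an $\varepsilon$-accurate linear method of dimension $D$. Define $D_{\rm pt}(n,k,\varepsilon)$ in the same way for polytrees.

## 3 Graded belief inference in chains

A *graded* (or fuzzy) set is a function $f:E\to[0,1]$. Let $G$ be a finite family of graded sets. A *rounding* to $G$ assigns to each $g\in[0,1]^E$ a probability distribution $\rho_g$ on $G$ with mean $g$. Indicators are extreme points of the cube, so they necessarily belong to $G$.

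Starting with all mass of $m_k$ on $\mathbf 1_B$, define
$$m_{t-1}(f'):=\sum_{f\in G}m_t(f)\,\rho_{T_tf}(f'),\qquad Pl_\rho(B):=\sum_{f\in G}m_0(f)f(x_0).$$
We call this *graded belief inference*. Each local model becomes a stochastic matrix indexed by $G$. Multiplying these matrices from the other end shows that this is a linear method of dimension $|G|$. We write $F_k,\dots,F_0$ for the Markov chain on $G$ with these transitions, so that $Pl_\rho(B)=\mathbb E F_0(x_0)$.

**Proposition 1.**

1. *Every rounding satisfies $Pl_\rho(B)\ge\overline{\mathbb P}(B)$.*
2. *If the local models are given by mass functions and $\rho$ rounds the coordinates independently to $\{0,1\}$, then $Pl_\rho(B)=Pl(B)$.*
3. *If $n=2$ and $\rho_g$ is the law of $\mathbf 1_{\{g>u\}}$ for $u$ uniform on $[0,1]$, then $Pl_\rho(B)=\overline{\mathbb P}(B)$.*

*Proof.* The functional $e_t(f):=T_1\cdots T_tf(x_0)$ is convex. By Jensen's inequality,
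$$\mathbb E\,e_{t-1}(F_{t-1})\ge\mathbb E\,e_{t-1}(T_tF_t)=\mathbb E\,e_t(F_t),$$
which proves the first claim.

For the second, put $B_k=B$ and $B_{t-1}=\{x:\Gamma_t(x)\cap B_t\ne\emptyset\}$. Given $B_t$, the events $x\in B_{t-1}$ are independent, with probabilities $T_t\mathbf 1_{B_t}(x)$. Hence $\mathbf 1_{B_t}$ has the law of $F_t$, and $Pl(B)$ is the probability that $x_0\in B_0$.

For the third, an upper expectation on $\{0,1\}$ is linear on each of the cones $f(0)\le f(1)$ and $f(0)\ge f(1)$. The rounding preserves both cones, so Jensen's inequality is an equality. ∎

With three states, ordinary belief inference can fail completely.

**Example 1.** Let $E=\{0,1,2\}$, $X_1=1$ and $B=\{1,2\}$, and let the state $0$ be absorbing. The chain consists of $r$ blocks of three steps. In block $i$:

1. from $1$ or $2$, the next state is vacuous on $\{1,2\}$;
2. state $1$ moves to $0$ with probability $a_i$, and otherwise nothing moves;
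3. state $2$ moves to $0$ with probability $b_i$, and otherwise nothing moves.

Backward recursion and Section 2.2 give
$$\overline{\mathbb P}(B)=\prod_i\bigl(1-\min\{a_i,b_i\}\bigr),\qquad Pl(B)=\prod_i(1-a_ib_i).$$
For $a_i=b_i=r^{-2/3}$ and $r\to\infty$, the first tends to $0$ and the second to $1$. A mass function on three states is determined by its probability intervals, so both ad-hoc methods of [13] also return $1-Pl(B)$ as the lower probability of state $0$. ⋄

### 3.1 Cluster rounding

In Example 1, two nearly equal values are rounded separately, and the next maximization picks the luckier one. We therefore round nearby values together.

Fix an integer $J\ge2$ and a power of two $K\ge n$, and let $\Lambda:=2^{-J}\mathbb Z\cap[0,1]$. Given $g$, first round each coordinate independently to a neighbouring point of $\Lambda$, preserving its mean. Call the result $g'$.

Next build a tree of *clusters* with root $E$. A cluster on which $g'$ is not constant is split into two children at the leftmost largest gap between its consecutive values. There are at most $2n-1$ clusters. For a cluster $C$, let $w_C$ be the diameter of $g'(C)$. For $C\ne E$, let $r_C$ be the length of the gap at which its parent was split, and let $h_C$ be the largest power of two not exceeding $r_C/(4K)$. Put $h_E=1$.

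Start from $f=g'$ and visit each cluster once, parents before children. Suppose that at the visit to $C$, the set $f(C)$ lies inside a dyadic interval $I$ of length $h_C$, at distances $d_-$ and $d_+$ from its left and right endpoints, and that
$$d:=\min\{d_-,d_+\}>Kw_C .$$
Then *move* $C$ by adding to all its values the same random number
$$\xi=\begin{cases}-d_-&\text{with probability }d_+/(d_-+d_+),\\ +d_+&\text{otherwise.}\end{cases}$$
In all other cases do nothing. A move satisfies
$$\mathbb E\xi=0,\qquad d\le|\xi|\le h_C,\qquad \mathbb E|\xi|\le2d,\qquad \mathbb E\xi^2\le dh_C. \tag{1}$$

A move requires a point of $\Lambda$ in the interior of $I$. Hence $h_C>2^{-J}$, $I\subseteq[0,1]$, and all values stay in $\Lambda$. The law $\rho_g$ of the final $f$ is therefore a rounding. Let $G$ be the set of all its possible outcomes, as $g$ varies.

**Lemma 1.** *When $C$ is visited, $f(C)$ has diameter $w_C$ and all other values of $f$ are at distance at least $2Kh_C$ from it. Moreover, $|G|\le C_n(JK^2)^{2n-2}$.*

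*Proof.* Before its visit, $C$ has only been translated as a whole. A gap of $g'$ of length $r$ changes only when a cluster bordering it moves. At most $n$ clusters $C$ border it, and each has $r_C\le r$. The total change is thus at most $nr/(4K)\le r/4$. So the order of the values is preserved, and the gaps bordering $C$ always have length at least $3r_C/4\ge2Kh_C$.

Immediately after the visit to $C$, some $u_C\in h_C\mathbb Z\cap[0,1]$ lies within $Kw_C$ of $f(C)$, whether or not $C$ moved. For a leaf, $w_C=0$, so $u_C$ is its final value. If $C'$ is a child of $C$, then $w_{C'}\le w_C\le nr_{C'}\le8nKh_{C'}$. Hence
$$|u_{C'}-u_C|\le Kw_{C'}+h_{C'}+w_C+Kw_C\le25nK^2h_{C'}.$$
There are at most $J+1$ possible values of $h_{C'}$. Given $h_{C'}$ and $u_C$, there are at most $51nK^2$ possible values of $u_{C'}$. Finally, $u_E\in\{0,1\}$, and the number of cluster trees depends only on $n$. Multiplying over the at most $2n-2$ non-root clusters gives the bound. ∎

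### 3.2 Credal bound for cluster rounding

We now come to the main result.

**Theorem 1.** *For all $n\ge2$, $k\ge1$ and $\varepsilon\in(0,1)$ there is a cluster rounding $\rho$ with*
$$|G|\le C_n\,\varepsilon^{-8n}\bigl(\log(2k/\varepsilon)\bigr)^{(8n+5)(2n-2)}$$
*such that, for every credal chain with $n$ states and at most $k$ nodes and every $B\subseteq E$,*
$$\overline{\mathbb P}(B)\le Pl_\rho(B)\le\overline{\mathbb P}(B)+\varepsilon .$$
*In particular, $D_{\rm ch}(n,k,\varepsilon)\le(\log k)^{16n^2}$ for large $k$.*

The proof measures all values on a slightly distorted scale. On that scale rounding gains almost nothing on average, while the distortion amounts to a small relative change of the transition probabilities. The next lemma controls such changes. It follows from known results on branching programs, as shown in the Appendix.

**Lemma 2.** *Let $P_t,Q_t$ ($t\le k$) be stochastic matrices on $E$ with $|Q_t-P_t|\le\delta P_t$ entrywise, where $\delta\le1/2$. Then*
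$$|Q_1\cdots Q_k\mathbf 1_B(x_0)-P_1\cdots P_k\mathbf 1_B(x_0)|\le\delta L,\qquad L:=C_n(\log2k)^{2n-1}\ge1.$$

**The distortion.** Fix $\gamma\in(0,1/6]$, and put $\alpha=\gamma/(2J)$ and $\beta=\alpha/(8J)$. For each dyadic interval $I\subseteq[0,1]$ longer than $2^{-J}$, define the bump
$$b_I(v):=\max\{0,\ |I|-\operatorname{dist}(v,I)\}.$$
Let the $Z_I$ be independent, with density proportional to $e^{-Jz}$ on $[0,1]$. For $v\in[0,1]$ put
$$\tau(v):=\sum_{i=0}^{J-1}\operatorname{dist}(v,2^{-i}\mathbb Z),\qquad \omega(v):=\sum_IZ_Ib_I(v),\qquad \varphi(v):=v+\alpha\tau(v)+\beta\omega(v).$$
The truncated Takagi function $\tau$ will pay for the moves, and $\omega$ will smooth a maximum.

Both $\tau$ and $\omega$ are $J$-Lipschitz. For $\omega$, note that at almost every point at most one bump of each length rises and at most one falls. Also $0\le\tau\le1$ and $0\le\omega\le6$. Consequently,
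$$\varphi-\mathrm{id}\text{ is }\gamma\text{-Lipschitz and takes values in }[0,\gamma]. \tag{2}$$
For $U\in\mathbb R^E$, define
$$\Psi_U(f):=\mathbb E_Z\max_{x\in E}\bigl(\varphi(f(x))-U(x)\bigr).$$

**Lemma 3.** *If $K\ge512J^4/\gamma^2$, then for all $g$ and $U$,*
$$\sum_f\rho_g(f)\Psi_U(f)\le\Psi_U(g)+(2n+1)2^{-J}.$$

*Proof.* By (2), passing from $g$ to $g'$ increases $\Psi_U$ by at most $2\cdot2^{-J}$. It suffices to show that each move, conditionally on the earlier steps, increases it by at most $2^{-J}$ in expectation.

Consider a move of $C$ inside $I$, and write $h=h_C=2^{-j}$. The terms of $\tau$ with $i<j$ are affine on $I$, with total slope $s\in[-J,J]$. Let $v\in f(C)$. At $v$, the term $i=j$ is at least $d$. At $v+\xi$, each term with $i\ge j$ is at most $w_C$, because the moved cluster contains an endpoint of $I$. Since $Jw_C\le Jd/K\le d/2$ and $\beta J=\alpha/8$, we get
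$$\varphi(v+\xi)-\varphi(v)\le\zeta:=(1+\alpha s)\xi-\frac{\alpha d}2+\frac{\alpha|\xi|}8 .$$
The variable $\zeta$ depends neither on $v$ nor on the $Z_I$. By (1),
$$-1\le\mathbb E\zeta\le-\frac{\alpha d}4,\qquad|\zeta|\le2|\xi|\le2h,\qquad\mathbb E\zeta^2\le4dh. \tag{3}$$
If $C=E$, the maximum increases by at most $\zeta$, and we are done.

Otherwise, let $I'\supseteq I$ be the dyadic interval of length $Kh\le1/4$. Its bump equals $Kh$ on $f(C)$, and by Lemma 1 it vanishes at all other values of $f$. Condition on all weights except $Z:=Z_{I'}$, and put $A=\beta Kh$. Before the move, the maximum in $\Psi_U$ has the form $c+(y+AZ)_+$ for some constants $c$ and $y$. After the move it is at most $c+(y+\zeta+AZ)_+$. With $H(y):=\mathbb E(y+AZ)_+$, it remains to prove
$$\mathbb EH(y+\zeta)\le H(y)+2^{-J}.$$

Put $\theta=J/A$ and $\kappa=1/(e^J-1)\le2^{-J}$. The continuous function $H'(y)+\kappa$ equals $(1+\kappa)e^{\theta y}$ on $[-A,0]$ and is constant on either side. Its logarithm is therefore nondecreasing and $\theta$-Lipschitz. Integrating from $y$ to $y+\zeta$ gives, for either sign of $\zeta$,
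$$H(y+\zeta)+\kappa\zeta\le H(y)+\bigl(H'(y)+\kappa\bigr)\frac{e^{\theta\zeta}-1}\theta. \tag{4}$$
The assumption on $K$ says that $\theta h=J/(\beta K)\le\alpha/16$. Hence $|\theta\zeta|\le1$, and (3) yields
$$\mathbb Ee^{\theta\zeta}\le1+\theta\,\mathbb E\zeta+\theta^2\,\mathbb E\zeta^2\le1+\theta d\Bigl(4\theta h-\frac\alpha4\Bigr)\le1 .$$
Taking expectations in (4) gives $\mathbb EH(y+\zeta)\le H(y)-\kappa\,\mathbb E\zeta\le H(y)+2^{-J}$. ∎

*Proof of Theorem 1.* The lower inequality is Proposition 1. We prove the upper one for length $k$; the estimates only improve for shorter chains.

Let $T_t^\gamma$ be the operator obtained by replacing $\mathcal M_t(x)$ with the set of distributions $q$ such that $|q-p|\le3\gamma p$ for some $p\in\mathcal M_t(x)$. We claim that every realization of $\varphi$ satisfies
$$\varphi\circ T_tf\le T_t^\gamma(\varphi\circ f). \tag{5}$$
Let $p$ attain $\mu:=T_tf(x)$. By (2), we can write
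$$\varphi(f(y))-\varphi(\mu)=s_y\,(f(y)-\mu),\qquad s_y\in[1-\gamma,1+\gamma].$$
Let $q(y)$ be proportional to $p(y)/s_y$. Then $\sum_yq(y)\varphi(f(y))=\varphi(\mu)$. On the support of $p$, the ratio $q/p$ lies between $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$, so $|q-p|\le3\gamma p$. This proves (5).

Put $U_k=\mathbf 1_B$ and $U_{t-1}=T_t^\gamma U_t$. If $\varphi\circ f\le U_t+c$, then (5) gives $\varphi\circ T_tf\le U_{t-1}+c$. Thus $\Psi_{U_{t-1}}(T_tf)\le\Psi_{U_t}(f)$. For $K$ as in Lemma 3, it follows that
$$\mathbb E\Psi_{U_{t-1}}(F_{t-1})\le\mathbb E\Psi_{U_t}(F_t)+(2n+1)2^{-J}.$$
By (2), $\Psi_{U_k}(F_k)\le\gamma$ and $\Psi_{U_0}(F_0)\ge F_0(x_0)-U_0(x_0)$. Lemma 2, applied to the maximizers that define the $U_t$, gives $U_0(x_0)\le\overline{\mathbb P}(B)+3\gamma L$. Altogether,
$$Pl_\rho(B)\le\overline{\mathbb P}(B)+4\gamma L+k(2n+1)2^{-J}.$$

Take $\gamma=\varepsilon/(8L)$ and $J=\lceil\log(2k(2n+1)/\varepsilon)\rceil$, and let $K$ be the least power of two that is at least $\max\{n,512J^4/\gamma^2\}$. The error is then at most $\varepsilon$. Since $JK^2\le C_n\varepsilon^{-4}(\log(2k/\varepsilon))^{8n+5}$, Lemma 1 gives the bound on $|G|$. ∎

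## 4 Worst-case analysis

We now prove lower bounds for all linear methods. Every local credal set used in them is either a single distribution or vacuous on two states. Such sets are both probability intervals and belief functions, so the bounds also apply to methods that accept only these inputs.

Call a single node, or a node together with all its ancestors, a *part*. A linear method represents the former by a multilinear map and the latter by a message.

**Lemma 4.** *Fix an $\varepsilon$-accurate linear method. Consider two random CNs that are fixed and equal outside some disjoint parts, and in each of which these parts are drawn independently. If every part has the same mean representation in both, then the two means of $\overline{\mathbb P}(B)$ differ by at most $\varepsilon$.*

*Proof.* The output is linear in the representation of each part, so it has the same mean $c$ in both cases. Both means of $\overline{\mathbb P}(B)$ lie in $[c-\varepsilon,c]$. ∎

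### 4.1 Chains

**Theorem 2.** *For fixed $n\ge3$ and $\varepsilon\in(0,1)$ and all large $k$, we have $D_{\rm ch}(n,k,\varepsilon)\ge(\log k)^{n^2/250}$.*

*Proof.* Write $D=D_{\rm ch}(n,k,\varepsilon)$. Any $D^2+2$ or more matrices of size $D\times D$ have an affine dependence $\lambda$, which we normalize by $\sum_j|\lambda_j|=2$. Its positive and negative parts $\lambda^+,\lambda^-$ are distributions with disjoint supports and the same mean matrix.

**Three states.** Choose an integer $R\ge4$ with
$$1-\frac2{\sqrt R-1}-e^{-\sqrt R}>\varepsilon .$$
Put $M=D^2+2$. Suppose that the chain of Example 1 with $R^{3M+1}$ blocks has at most $k$ nodes, and fix an $\varepsilon$-accurate method of dimension $D$ for it.

In block $i$, take an affine dependence $\lambda$ among the matrices for $a_i=R^{-2j}$, $j=1,\dots,M$. Let $l$ maximize $|\lambda_j|R^{-j}$, choose the sign of $\lambda$ so that $\lambda_l>0$, and set $b_i=R^{-2l}$. Let $q_i^\pm$ be the mean of $\min\{a_i,b_i\}$ under $\lambda^\pm$. Since $\lambda_lR^{-l}\ge R^{-M}/M$,
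$$q_i^+\ge\lambda_lR^{-2l}\ge R^{-2M}/M\ge R^{-3M}.$$
Since $|\lambda_j|\le\lambda_lR^{j-l}$,
$$q_i^-\le\lambda_lR^{-2l}\sum_{j\ne l}R^{-|j-l|}\le\frac{2q_i^+}{R-1}.$$

Use blocks in this way until $\sum_iq_i^+$ first reaches $\sqrt R$, at which point it is at most $\sqrt R+1$. Set $a_i=b_i=0$ in the remaining blocks. The two means of $\overline{\mathbb P}(B)$ are
$$\prod_i(1-q_i^+)\le e^{-\sqrt R}\qquad\text{and}\qquad\prod_i(1-q_i^-)\ge1-\frac2{\sqrt R-1}.$$
This contradicts Lemma 4. Thus $k\le3R^{3D^2+7}$, so $D=\Omega(\sqrt{\log k})$. Unused states do no harm, and this settles $3\le n\le10$.

**Many states.** Let $n\ge11$, and put
$$m=\Bigl\lfloor\frac{n-5}3\Bigr\rfloor,\qquad \ell=\Bigl\lfloor\frac{\log k}{2m}\Bigr\rfloor,\qquad Q=\Bigl\lfloor\sqrt{\frac{\ell^{\,m-1/2}}{16m}}\Bigr\rfloor,\qquad\delta=\frac1{16mQ^2}\ge\ell^{\,1/2-m}.$$
A *test* is a stretch of chain that starts in a designated state and ends in one of two states, *success* and *failure*. Its *value* is the upper probability of success.

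Let $W=\{1/Q,2/Q,\dots,1\}^m$. For nonempty $S\subseteq W$ and $z\in W$, the *basic test* uses the $m+5$ states *search*, *commit*, $0,\dots,m$, success and failure. It starts in search, and states not mentioned in a step stay put. For each $w\in W$ in turn there are two steps:

1. If $w\in S$, the successor of search is vacuous on {search, commit}.
2. Commit moves to $i\in\{1,\dots,m\}$ with probability $w_i/(4m)$, to $0$ with probability $1/8$, to success with probability $3/8+\delta-\|w\|^2/(8m)$, and otherwise to failure.

In one last step, state $i\ge1$ succeeds with probability $z_i$, and state $0$ succeeds with probability $1-\|z\|^2/m$. Otherwise they fail, as does search.

Committing at $w$ leads to success with probability $1/2+\delta-\|z-w\|^2/(8m)$. The value is therefore $1/2+\delta$ if $z\in S$, and at most $1/2-\delta$ otherwise. Only the last step depends on $z$, and that step does not depend on $S$.

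Tests with values $v_i$ can be combined into a test with value $\prod_iv_i$, using one extra state and one extra step per test. Run them in turn, let success start the next test, and hold a failure in the extra state until the end. Exchanging the roles of success and failure gives the value $1-\prod_i(1-v_i)$. With two extra states we thus turn copies of a test of value $p$ into one of value
$$a(p):=1-(1-p^\ell)^r,\qquad r:=\lceil2^\ell\ln2\rceil .$$
Nest this construction $m$ times over basic tests. The resulting chain uses $3m+5\le n$ states. It has at most $1+(4\ell r)^m(2Q^m+1)\le k^{1/2+o(1)}$ nodes.

As $\ell\to\infty$, uniformly for $\ell^{-m}\le\eta\le\ell^{-3/2}$,
$$a(\tfrac12\pm\eta)=1-2^{-(1\pm2\eta)^\ell}+O(2^{-\ell})=\tfrac12\pm(\ln2+o(1))\,\eta\ell .$$
Since $a$ is increasing and $\ln2>1/2$, the first $m-1$ rounds take $1/2\pm\delta$ to points $p$ on the respective sides of $1/2$, at distance at least $2^{1-m}\ell^{-1/2}$. At these points $rp^\ell$ tends to $\infty$ and to $0$, respectively. The last round therefore gives values tending to $1$ and to $0$.

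Suppose that $Q^m\ge D^2+2$, and fix an $\varepsilon$-accurate method of dimension $D$ for this chain. In each basic test, take an affine dependence $\lambda$ among the matrices of the last step, and let $S$ be the support of $\lambda^+$. Drawing each $z$ from its $\lambda^+$ gives $\overline{\mathbb P}(B)=1-o(1)$. Drawing each from its $\lambda^-$ gives $\overline{\mathbb P}(B)=o(1)$. This contradicts Lemma 4 for large $k$.

Hence $D^2+2>Q^m$, and $D=\Omega\bigl((\log k)^{m(2m-1)/8}\bigr)$. As $m\ge2$ and $n\le3m+7$, this exponent exceeds $n^2/250$. ∎

### 4.2 Polytrees

Branching makes it possible to amplify much smaller differences.

**Theorem 3.** *For fixed $n\ge3$ and $\varepsilon\in(0,1)$ and all large $k$,*
$$k^{1/9}\le D_{\rm pt}(2,k,\varepsilon)\le C_\varepsilon k^2,\qquad 2^{k^{1/20}}\le D_{\rm pt}(n,k,\varepsilon)\le2^{C_n(k/\varepsilon)^{n-1}}.$$

A *gadget* is a polytree with two disjoint parts, each consisting of a node and its ancestors. Their local models depend on parameters $\sigma$ and $\sigma'$, respectively, which range over finite sets. All other local models are fixed, and the query node takes values in $\{0,1\}$. Let $v(\sigma,\sigma')$ be the upper probability that it equals $1$.

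**Lemma 5.** *Suppose that a gadget has $s$ nodes, and that every matrix entrywise within $\eta\in(0,1/2]$ of $v$ has rank greater than $D+1$. Then $D_{\rm pt}(n,k,\varepsilon)>D$ for all $k\ge C_\varepsilon s\eta^{-4}$.*

*Proof.* The majority of three independent bits of mean $p$ has mean $3p^2-2p^3$. This increasing map multiplies the distance from $1/2$ by at least $11/8$ while that distance is at most $1/4$. Its iterates send $1/4$ to $0$ and $3/4$ to $1$ in the limit. So some $t\le\log_{11/8}(1/\eta)+C_\varepsilon$ iterations take $1/2\pm\eta/2$ to points more than $\varepsilon$ apart.

Take a complete ternary tree of majority nodes of depth $t$, with $B=\{1\}$. Give each leaf the query node of its own copy of the gadget as its only parent. Since $(11/8)^4>3$, there are at most $C_\varepsilon s\eta^{-4}$ nodes. Suppose that this graph has an $\varepsilon$-accurate method of dimension $D$.

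The message leaving a copy is bilinear in the messages of its two parts. Every affine function of it, viewed as a matrix indexed by $(\sigma,\sigma')$, therefore has rank at most $D+1$. These matrices form a linear space at uniform distance greater than $\eta$ from $v$. By duality, some $\lambda$ is orthogonal to this space and satisfies $\sum|\lambda|=2$ and $\sum\lambda v>2\eta$. Thus $\lambda^\pm$ are distributions with the same mean message, under which $v$ has means $c\pm\eta'$ with $\eta'>\eta$.

Let the corresponding leaf equal $1$ with probability $(1-c+x)/2$ when its parent equals $x\in\{0,1\}$. Its upper probability then has means $1/2\pm\eta'/2$. The upper probability at the query node is an increasing function of those at the leaves, and is affine in each. Drawing the copies independently, its two means differ by more than $\varepsilon$. This contradicts Lemma 4. ∎

*Proof of Theorem 3.* The upper bounds follow by discretization and are proved in the Appendix. For the lower bounds, a *switch* is a node that copies one of two parents, as directed by a third parent which is a root and is vacuous on $\{0,1\}$. Its possible marginals are the mixtures of those of the first two parents.

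**Two states.** The gadget is a switch between two precise bits with means $\sigma,\sigma'\in\{1/Q,\dots,1\}$, so $v=\max\{\sigma,\sigma'\}$. Second differences in $\sigma$, restricted to interior $\sigma$ and $\sigma'$, form $1/Q$ times the identity matrix of order $Q-2$. Changing $v$ by at most $\eta=1/(4Q^2)$ changes each of them by at most $Q^{-2}$, which leaves that matrix strictly diagonally dominant. Every such approximation of $v$ thus has rank at least $Q-2$. Lemma 5 with $D=D_{\rm pt}(2,k,\varepsilon)$ and $Q=D+4$ gives $k<C_\varepsilon(D+4)^8$.

**Three states.** Let $\sigma,\sigma'$ be nonempty subsets of $\{1/Q,\dots,1\}$, and let $p_z=\bigl((1-z)^2,\,2z(1-z),\,z^2\bigr)$ on $\{0,1,2\}$. Take $Q$ precise roots whose laws list the $p_z$, $z\in\sigma$, with repetitions. Combining them by $Q-1$ switches produces a node $Y$ whose possible marginals form the convex hull of these laws. Build $Y'$ from $\sigma'$ in the same way. Give $Y$ and $Y'$ a binary child that equals $1$ with probability
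$$\tfrac12-\tfrac12\bigl(\mathbf 1_{\{Y=2\}}+\mathbf 1_{\{Y'=2\}}\bigr)+\tfrac14YY'\in[0,1].$$
Under $p_z$ and $p_{z'}$ its mean is $1/2-(z-z')^2/2$. Finally, switch between this child and a precise bit of mean $1/2-1/(2Q^2)$. The gadget has $O(Q)$ nodes, and
$$v(\sigma,\sigma')=\frac12-\frac{\mathbf 1_{\{\sigma\cap\sigma'=\emptyset\}}}{2Q^2}.$$

We use the following known fact. There is $c>0$ such that, for large $Q$, every real matrix entrywise within $1/8$ of the $0/1$ disjointness matrix of subsets of a $Q$-element set has rank at least $2^{c\sqrt Q}$. This is [15, Theorem 1.4] applied to the OR function, whose approximate degree is given in [11]; see also [12].

Omitting the empty set changes ranks by at most $2$, and adding a constant changes them by at most $1$. So every matrix within $\eta=1/(16Q^2)$ of $v$ has rank at least $2^{c\sqrt Q}-3$. Lemma 5 applies once $k\ge C_\varepsilon Q^9$, and gives $D_{\rm pt}(n,k,\varepsilon)\ge2^{\Omega(k^{1/18})}$. ∎

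## 5 Conclusion

Conservative inference by linear propagation of mass functions can be made accurate on every credal chain. For $n\ge3$, the number of graded focal sets that this takes is $(\log k)^{\Theta(n^2)}$. On polytrees no comparable repair exists: any nontrivial guarantee costs polynomial dimension with two states and dimension $2^{k^{\Omega(1)}}$ with three.

These are worst-case results for marginals without evidence. Theorem 1 concerns what a linear representation can achieve, and with its present constants it does not compete with backward recursion as an algorithm. The lower bounds do not cover nonlinear procedures, such as re-optimizing the mass function at every step when $n\ge4$. The exact exponents remain open.

## A Appendix

*Proof of Lemma 2.* A read-once branching program of width $w$ reads signs $\epsilon_1,\dots,\epsilon_N$ in order. It has $w$ states, updates its state by a map depending on $i$ and $\epsilon_i$, and outputs a bit $\Phi$ determined by its last state. For independent uniform signs and $w\ge3$,
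$$\sum_{i=1}^N|\mathbb E[\Phi\,\epsilon_i]|\le C_w(\log2N)^{w-2}. \tag{6}$$
This is due to Steinke, Vadhan and Wan [18], following Steinberger [17]; see [1, Corollary 2.4].

Consider a Markov chain on $E$ started in $x_0$, with any transition matrices $R_t$, and put $f_t=R_{t+1}\cdots R_k\mathbf 1_B$. We first show that
$$V:=\sum_{t=1}^k\mathbb E|f_t(X_t)-f_{t-1}(X_{t-1})|\le C_n(\log2k)^{2n-1}. \tag{7}$$

Order $E$, and simulate step $t$ by running through the pairs $(x,y)$ lexicographically. At $(x,y)$, a chain still waiting in $x$ moves to $y$ with probability $R_t(x,y)/\sum_{y'\ge y}R_t(x,y')$, where $0/0=1$. Round these probabilities down to multiples of $2^{-b}$, with $b=\lceil\log(nk^2)\rceil$. Each row changes by at most $k^{-2}$ in total variation. The law of the path and each $f_t$ then change by at most $1/k$, so $V$ changes by at most $3$.

Each rounded coin can be tossed by comparing $b$ fair bits with its binary expansion. This gives a program of length $kn^2b$ and width $2n+1$, with $n$ waiting states, $n$ arrival states and one state for a comparison in progress. Its output is $\Phi=\mathbf 1_B(X_k)$.

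Let $W_i$ be the conditional mean of $\Phi$ given the first $i$ signs. Then $W_i-W_{i-1}=\epsilon_i\Delta_i$, where $\Delta_i$ is a function of the state before step $i$. Exchange the two outgoing transitions wherever $\Delta_i<0$. This preserves the law of the state sequence, and the new program has $\mathbb E[\Phi\,\epsilon_i]=\mathbb E|\Delta_i|$. Thus (6) bounds $\sum_i\mathbb E|W_i-W_{i-1}|$. The $f_t(X_t)$ form a subsequence of the $W_i$, so (7) follows.

Now take $R_t=P_t+s(Q_t-P_t)$ for $s\in[0,1]$. Then $R_t\ge P_t/2$, so $|Q_t-P_t|\le2\delta R_t$. The rows of $Q_t-P_t$ sum to zero, and hence
$$\Bigl|\frac d{ds}f_0(x_0)\Bigr|=\Bigl|\sum_t\mathbb E\sum_y(Q_t-P_t)(X_{t-1},y)\bigl(f_t(y)-f_{t-1}(X_{t-1})\bigr)\Bigr|\le2\delta V .$$
Integrating over $s$ and using (7) completes the proof. ∎

*Proof of the upper bounds in Theorem 3.* Put $\eta=\varepsilon/(2k)$. Choose a set $\mathcal N$ of at most $C_n\eta^{1-n}$ distributions such that every distribution on $E$ is within $\eta$ of $\mathcal N$ in total variation. Messages are nonempty subsets of $\mathcal N$, encoded as basis vectors. A node forms all marginals obtainable from its local model and from independent parents with marginals in their messages. It replaces each by a nearest point of $\mathcal N$. We extend this map multilinearly.

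The parents of a node have disjoint sets of ancestors, and its marginal is 1-Lipschitz in each of theirs. By induction, the message of a node with $j$ ancestors is within Hausdorff distance $(j+1)\eta$ of its true set of marginals. The largest probability of $B$ in the last message, plus $\varepsilon/2$, is therefore an $\varepsilon$-accurate output. The dimension is at most $2^{|\mathcal N|}$.

For $n=2$, the two extreme marginals of a node depend only on the extreme marginals of its parents, as in [7]. Keeping only these gives dimension at most $|\mathcal N|^2$. ∎
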